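# A Short Proof of Stability in Expectation for Sampling-based Stochastic Data-driven Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the sampling-based data-driven predictive controller of Teutsch, Kerz, Wollherr, and Leibold renders the origin robustly asymptotically stable in expectation. The setting and hypotheses are theirs: a linear plant, bounded iid disturbances with a given distribution, a compact invariant polytope, a common terminal weight, and a matrix inequality involving the probability that a candidate solution is infeasible. The proof shifts the input sequence in each sampled model separately. It needs no concentration inequality, so the conclusion holds for every outcome of the sampling that satisfies the hypotheses. The gain is explicit and depends on the data and on the shape of the disturbance distribution. An example shows that some dependence on the distribution is unavoidable.

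## I. Introduction

Data-driven predictive control (DPC) predicts the behavior of a linear plant by combining recorded trajectories, as justified by Willems' fundamental lemma [2]. If the plant is disturbed, exact predictions also require the disturbances that acted during the recording. The scheme of Teutsch, Kerz, Wollherr, and Leibold [1] replaces these unknown values by samples that are consistent with the data, and minimizes a sample average approximation (SAA) of the expected cost. Its main guarantee [1, Thm. 2] is robust asymptotic stability in expectation (RASiE) [3], with a prescribed confidence.

The only proof of this theorem known to us is that of [1, Apps. F and G]. It extends arguments for offline-sampling predictive control [4], [5], which distinguish whether or not a shifted candidate solution is feasible. The proof passes from the SAA cost to the expected cost through a matrix Hoeffding inequality and a quadratic bound on the optimizer. It then propagates the disturbance along the horizon and invokes a stochastic Lyapunov theorem from [3].

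In this work, we show that the passage to the expected cost is unnecessary. Each summand of the SAA cost is the cost of one consistent model, and so satisfies the classical shift inequality [6] by itself. The true successor state differs from that model's successor by the current disturbance and a linear combination of recorded and sampled disturbances. Young's inequality handles both.

We retain the case distinction of [4] and the Lyapunov function of [1], whose detectability term goes back to work such as [7], [8]. Treating a prediction error as a disturbance is familiar from adaptive predictive control [9]–[11], and [12] bounds this error through the pseudoinverse of the data matrix. Sampled costs can also be analyzed through Wasserstein distances [13]. Our contributions are the following:

- **C1:** We prove [1, Thm. 2] under its own hypotheses, using only convexity, Young's inequality, and a geometric series (Theorem 1). No confidence is lost, and the SAA term in the stability condition may be omitted.
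- **C2:** We show that the gain cannot in general be independent of the disturbance distribution (Proposition 1). The theorem in [1] does not assert such independence, but an intermediate inequality of its proof would imply it. Our proof supplies the term missing from that inequality.

*Organization:* Section II recalls the plant and the controller. Section III contains the theorem and its complete proof. Section IV gives the example, which the proof does not use, and Section V concludes.

*Notation:* We write $\|x\|$ for the Euclidean or spectral norm, $\|x\|_1$ for the 1-norm, and $\|x\|_P^2=x^\top Px$. Stacking is denoted by $\mathrm{col}(\cdot)$, and $S^\dagger=S^\top(SS^\top)^{-1}$. The classes $\mathscr K$ and $\mathscr{KL}$ have their usual meaning. Numbered references to [1] are to its extended version.

## II. Problem Setup & Preliminaries

This section collects the parts of the setting of [1] that the proof uses.

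### A. Problem Setup

The plant is $y_k=\Phi\xi_k+\Psi u_k+d_k$, where the extended state $\xi_k$ stacks the last $T_{\rm p}$ inputs and then the last $T_{\rm p}$ outputs. Put $\Theta_\star=[\Phi\;\;\Psi]$ and $z_k=\mathrm{col}(\xi_k,u_k)$.

For a parameter matrix $\Theta$, let $F_\Theta z$ be the extended state obtained from $\xi$ by discarding the oldest input and output and appending $u$ and $\Theta z$. With $\tilde E=\mathrm{col}(0,I)$ and $F_\star=F_{\Theta_\star}$, we have

$$\xi_{k+1}=F_\star z_k+\tilde Ed_k,\qquad \tilde E^\top F_\Theta=\Theta,\qquad F_\star-F_\Theta=\tilde E(\Theta_\star-\Theta).\tag{1}$$

**Assumption 1 (Disturbances and data).** The $d_k$ are iid with zero mean and a density $f$ supported on a compact polytope $\mathbb D$. A persistently exciting trajectory with disturbances in $\mathbb D$ has been recorded offline, as in [1, Assumption 3]. It gives matrices $Y=[y_1^{\rm d}\cdots y_T^{\rm d}]$ and $S=[z_1^{\rm d}\cdots z_T^{\rm d}]$, where $S$ has full row rank.

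Write $\Sigma=\mathrm E[dd^\top]$. Since $d$ has a density, $\operatorname{tr}\Sigma>0$. The set of consistent models is

$$\mathbb A=\{\Theta\mid\text{every column of }Y-\Theta S\text{ lies in }\mathbb D\}.\tag{2}$$

It is a compact polytope containing $\Theta_\star$. We denote its vertices by $\Theta_j$ and put $F_j=F_{\Theta_j}$.

**Assumption 2 (Stabilizing ingredients).** The weights $Q,R,P\succ0$ and the gain $K$ satisfy, for all $j$ and all $x\ne0$,

$$\|F_j\,\mathrm{col}(x,Kx)\|^2_{P+\tilde EQ\tilde E^\top}+\|Kx\|_R^2-\|x\|_P^2<0.\tag{3}$$

This is [1, Assumption 4(b)].

### B. Sampling-based Stochastic DPC

For $v=\mathrm{col}(v_0,\dots,v_{T_{\rm f}-1})$, the cost of the model $\Theta$ is

$$J_\Theta(\xi,v)=\sum_{l=0}^{T_{\rm f}-1}\big(\|y_l\|_Q^2+\|u_l\|_R^2\big)+\|x_{T_{\rm f}}\|_P^2,$$

where $x_0=\xi$, $u_l=Kx_l+v_l$, $y_l=\Theta\,\mathrm{col}(x_l,u_l)$, and $x_{l+1}=F_\Theta\,\mathrm{col}(x_l,u_l)$.

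The consistent disturbance samples of [1] have the form $Y-\Theta^{(i)}S$. Here $\Theta^{(1)},\dots,\Theta^{(N)}\in\mathbb A$ are drawn independently with density proportional to $\prod_t f(y_t^{\rm d}-\Theta z_t^{\rm d})$. The SAA cost is

$$\hat J(\xi,v)=\frac1N\sum_{i=1}^N J_{\Theta^{(i)}}(\xi,v).\tag{4}$$

In [1], this cost is written with Hankel matrices. The two expressions agree because each Hankel column for sample $i$ is a trajectory of $\Theta^{(i)}$. A combination of columns that matches $\xi$, $v$, and zero future disturbances is therefore the trajectory defining $J_{\Theta^{(i)}}$.

At state $\xi$, the controller solves

$$\hat J^*(\xi)=\min_v\{\hat J(\xi,v)\mid(\xi,v)\in\mathbb C\cap\mathbb C_{\rm R}\}\tag{5}$$

and applies $u=K\xi+v_0$. The polyhedron $\mathbb C$ collects the sampled constraints and enforces $u\in\mathbb U$, where $\mathbb U$ is compact. The first-step constraint $\mathbb C_{\rm R}$ requires

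$$F_j\,\mathrm{col}(\xi,u)+\tilde Ed\in\mathbb C_\xi^\infty\qquad\text{for all }j\text{ and all }d\in\mathbb D.$$

The set $\mathbb C_\xi^\infty\ni0$ is chosen to be robust control invariant, meaning that (5) is feasible at each of its points. It is a compact polytope, as in [1, Sec. V], where its vertices are used.

By convexity, the first-step constraint also holds for $F_\star$, so the closed loop stays in $\mathbb C_\xi^\infty$. Since $R\succ0$, problem (5) is a strictly convex parametric quadratic program. Its minimizer is unique and piecewise affine, hence measurable. Below, expectations are over the online disturbances, with the data and samples fixed.

## III. Closed-loop Properties

We first record the shift inequality for one model, and then state and prove the theorem.

### A. Cost Decrease for a Single Model

Let $v^{\rm s}=\mathrm{col}(v_1,\dots,v_{T_{\rm f}-1},0)$, and define the positive semidefinite quadratic form

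$$g_\Theta(x,v)=J_\Theta(x,v)+\|\tilde E^\top x\|_Q^2.$$

**Lemma 1 (Shift inequality, cf. [6]).** *Under Assumption 2, for every $\Theta\in\mathbb A$ and every $(\xi,v)$, with $u=K\xi+v_0$ and $z=\mathrm{col}(\xi,u)$,*

$$g_\Theta(F_\Theta z,v^{\rm s})+\|u\|_R^2\le J_\Theta(\xi,v).$$

*Proof:* The trajectory from $(F_\Theta z,v^{\rm s})$ is the trajectory from $(\xi,v)$ with its first step removed and one step under the feedback $K$ appended. The left side minus the right side is thus the expression in (3), with $F_\Theta$ in place of $F_j$ and $x=x_{T_{\rm f}}$. This expression is convex in $\Theta$ and nonpositive at the vertices of $\mathbb A$. ∎

### B. Robust Asymptotic Stability in Expectation

**Definition 1 (RASiE, as in [1]).** For a given disturbance distribution, the origin is RASiE on $\mathbb C_\xi^\infty$ if some $\beta\in\mathscr{KL}$ and $\varrho\in\mathscr K$ satisfy

$$\mathrm E\|\xi_k\|\le\beta(\|\xi_0\|,k)+\varrho(\operatorname{tr}\Sigma)\qquad\text{for all }k\ge0,\ \xi_0\in\mathbb C_\xi^\infty.\tag{6}$$

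**Definition 2 (Candidate solution, as in [1]).** If $v$ solves (5) and the disturbance $d$ occurs, the candidate at the successor state is $v^{\rm s}+Ld$. The matrix $L$ stacks the blocks $KA_{\rm cl}^l\tilde E$ for $0\le l<T_{\rm f}$, where $A_{\rm cl}=F_\star\,\mathrm{col}(I,K)$.

The stability condition of [1] is expressed through two further sets of parameters. The matrices $P_{\rm l},P_{\rm u}\succ0$ satisfy

$$\|\xi\|_{P_{\rm l}}^2\le\hat J^*(\xi)\le\|\xi\|_{P_{\rm u}}^2\qquad\text{on }\mathbb C_\xi^\infty.\tag{7}$$

The function $W(\xi)=\|\xi\|_{P_W}^2$, with $P_W\succ0$, and the constants $c_u,c_y,c_d>0$ satisfy

$$W(\xi^+)-W(\xi)\le-\tfrac12\|\xi\|^2+c_u\|u\|^2+c_y\|y\|^2+c_d\|d\|^2\tag{8}$$

for every transition of the plant. Put

$$c_{\rm S}=\frac{\min(\lambda_{\min}(Q),\lambda_{\min}(R))}{\max(c_u,c_y)},\qquad T_j(X,Z)=F_j^\top XF_j-\mathrm{diag}(Z,0).$$

**Theorem 1 (RASiE of the closed loop).** *Consider the setting of Section II, with (7) and (8). Suppose that, from each state in $\mathbb C_\xi^\infty$, the candidate solution is infeasible with probability at most $\varepsilon_{\rm f}\in[0,1)$. Suppose also that, for some $\tau\ge0$ and $P_{\rm c}\succeq0$, and for all $j$,*

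$$Q_j^{\rm S}:=\begin{bmatrix}\frac{c_{\rm S}}2I&0\\0&R-c_{\rm S}c_uI\end{bmatrix}-\frac{\varepsilon_{\rm f}}{1-\varepsilon_{\rm f}}T_j(P_{\rm u},P_{\rm l})-\tau T_j(P_{\rm c},-P_{\rm c})\succ0.\tag{9}$$

*Then the origin is RASiE on $\mathbb C_\xi^\infty$, regardless of how the models $\Theta^{(i)}\in\mathbb A$ were obtained. One may take*

$$\beta(r,k)=\sqrt{\frac Ma}\,(1-\eta)^{k/2}\,r,\qquad \varrho(s)=\sqrt{\frac{c\,(1+h^2\nu^2)}{a\eta}\,s}.\tag{10}$$

*Here $M$ bounds the eigenvalues of $P_{\rm u}+c_{\rm S}P_W$ and of all forms $g_\Theta$ with $\Theta\in\mathbb A$, the number $\eta\in(0,1)$ satisfies $(1-\varepsilon_{\rm f})Q_j^{\rm S}\succeq3\eta MI$ for all $j$, and*

$$a=\min\big(\lambda_{\min}(R),\,(1-\varepsilon_{\rm f})c_{\rm S}\lambda_{\min}(P_W)\big),\qquad c=\frac{2M}{\eta}\big(2+\|L\|^2\big),$$

$$h=\max_{z\in\mathbb C_\xi^\infty\times\mathbb U}\|S^\dagger z\|_1,\qquad \nu=\frac{\operatorname{diam}\mathbb D}{\sqrt{\operatorname{tr}\Sigma}}.$$

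In [1, Thm. 2], $P_{\rm c}$ satisfies $\|\mathrm{col}(\xi,v)\|^2\le\|\xi\|_{P_{\rm c}}^2$ at the optimizer, and $\tau$ is a Hoeffding radius of order $N^{-1/2}$ for a chosen confidence $\delta_{\rm s}$. The conclusion there is RASiE with confidence $\delta_{\rm s}$. That theorem is thus a special case of Theorem 1, which also permits $\tau=0$.

*Proof:* The constants $M$ and $\eta$ exist by compactness of $\mathbb A$ and by (9). Every positive semidefinite quadratic form $g$ with eigenvalues at most $M$ satisfies Young's inequality

$$g(x+e)\le(1+\eta)g(x)+\frac{2M}\eta\|e\|^2.\tag{11}$$

Write $\varepsilon=\varepsilon_{\rm f}$ and $V=\hat J^*+(1-\varepsilon)c_{\rm S}W$. Fix $\xi\in\mathbb C_\xi^\infty$, with optimizer $v$, input $u$, and $z=\mathrm{col}(\xi,u)$. From $\hat J^*(\xi)\ge\|u\|_R^2$ and (7),

$$a\|z\|^2\le V(\xi)\le M\|\xi\|^2.\tag{12}$$

Let $\bar\xi=F_\star z$, so that the successor state is $\xi^+=\bar\xi+\tilde Ed$. The following numbers do not depend on $d$:

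$$G=\hat J(\bar\xi,v^{\rm s}),\quad H=\|\bar\xi\|_{P_{\rm u}}^2,\quad \ell=\|\Theta_\star z\|_Q^2+\|u\|_R^2,\quad \Delta=\max_i\|(\Theta_\star-\Theta^{(i)})z\|.$$

*1) Shift in each model.* By (1), $\bar\xi$ is within distance $\Delta$ of each $F_{\Theta^{(i)}}z$. Apply (11) to $g_{\Theta^{(i)}}$, use Lemma 1, and average over $i$. This gives

$$G+\ell\le(1+\eta)\hat J^*(\xi)+\frac{2M}\eta\Delta^2.\tag{13}$$

*2) Average over the disturbance.* We always have $\hat J^*(\xi^+)\le\|\xi^+\|_{P_{\rm u}}^2$. On the event $\mathcal F$ that the candidate is feasible, we also have $\hat J^*(\xi^+)\le\hat J(\xi^+,v^{\rm s}+Ld)$. Apply (11) to both bounds, and use the smaller result on $\mathcal F$:

$$\hat J^*(\xi^+)\le(1+\eta)\big(H-\mathbf 1_{\mathcal F}\max(H-G,0)\big)+\frac{2M}\eta\big(1+\|L\|^2\big)\|d\|^2.$$

Now $\Pr[\mathcal F]\max(H-G,0)\ge(1-\varepsilon)(H-G)$. Taking expectations, and applying (11) to $c_{\rm S}W$ as well, we get

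$$\mathrm E\,V(\xi^+)\le(1+\eta)\big[(1-\varepsilon)G+\varepsilon H+(1-\varepsilon)c_{\rm S}W(\bar\xi)\big]+c\operatorname{tr}\Sigma.\tag{14}$$

*3) Use the matrix inequality.* Evaluate $(1-\varepsilon)Q_j^{\rm S}\succeq3\eta MI$ at $z$. We have $T_j(P_{\rm c},-P_{\rm c})\succeq0$, and $H\le\max_j\|F_jz\|_{P_{\rm u}}^2$ by convexity. Hence

$$\varepsilon H\le\varepsilon\|\xi\|_{P_{\rm l}}^2+(1-\varepsilon)\Big(\frac{c_{\rm S}}2\|\xi\|^2+\|u\|_R^2-c_{\rm S}c_u\|u\|^2\Big)-3\eta M\|z\|^2.$$

Add $(1-\varepsilon)c_{\rm S}$ times (8) with $d=0$. Using $c_{\rm S}c_yI\preceq Q$, (7), and (12), we obtain

$$\varepsilon H+(1-\varepsilon)c_{\rm S}W(\bar\xi)\le\varepsilon\hat J^*(\xi)+(1-\varepsilon)\big(c_{\rm S}W(\xi)+\ell\big)-3\eta V(\xi).$$

By this inequality, (13), and $\hat J^*\le V$, the bracket in (14) is at most $(1-2\eta)V(\xi)+(2M/\eta)\Delta^2$. Since $(1+\eta)(1-2\eta)\le1-\eta$ and $(1+\eta)2M/\eta\le c$,

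$$\mathrm E\,V(\xi^+)\le(1-\eta)V(\xi)+c\,(\operatorname{tr}\Sigma+\Delta^2).\tag{15}$$

*4) Use consistency and iterate.* By (2), each column of $(\Theta_\star-\Theta^{(i)})S$ is a difference of two points of $\mathbb D$. Since $z=SS^\dagger z$, it follows that

$$\Delta\le h\operatorname{diam}\mathbb D=h\nu\sqrt{\operatorname{tr}\Sigma}.$$

As $d_k$ is independent of $\xi_k$, we may iterate (15). With (12), this yields

$$a\,\mathrm E\|\xi_k\|^2\le(1-\eta)^kM\|\xi_0\|^2+\frac c\eta(1+h^2\nu^2)\operatorname{tr}\Sigma.$$

Taking square roots and using $\mathrm E\|\xi_k\|\le(\mathrm E\|\xi_k\|^2)^{1/2}$ gives (6) with (10). ∎

**Remark 1.** For one fixed distribution, the mere existence of $\beta$ and $\varrho$ already follows from invariance and compactness. Indeed, if $\mathbb C_\xi^\infty$ lies in a ball of radius $r>0$ about the origin, then $\varrho(s)=rs/\operatorname{tr}\Sigma$ satisfies (6). That choice says nothing about convergence, which is why we prove (10).

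The estimate (10) gives exponential decay to a level at most $\sqrt{c(1+h^2)/(a\eta)}\operatorname{diam}\mathbb D$. The factor $\nu$ is unchanged when the disturbance is rescaled, and equals $\sqrt{12}$ for the uniform distribution on a centered box. The factor $h$ measures how well the data cover the operating region.

**Remark 2.** If the sampled models are accurate enough, $h$ and $\nu$ disappear. Let $\mu=\max_i\|\Theta^{(i)}-\Theta_\star\|$, and suppose in addition that $2c\mu^2\le a\eta$. Then $c\Delta^2\le\eta V(\xi)/2$ by (12), and (15) gives

$$a\,\mathrm E\|\xi_k\|^2\le(1-\eta/2)^kM\|\xi_0\|^2+\frac{2c}\eta\operatorname{tr}\Sigma.$$

This covers exact disturbance data, for which $\mu=0$. See [14] for related results on stability under small plant-model mismatch.

## IV. Illustrative Example

This section shows that the term $\Delta^2$ in (15) cannot be omitted.

**Proposition 1 (No distribution-free gain).** *Let $\delta_{\rm s}\in(0,1)$. There are a plant, a data record, constraints, weights, a sample size $N$, and densities $f_\gamma$, $0<\gamma\le1/400$, with common support and $\operatorname{tr}\Sigma\le\gamma$, such that:*

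*(a) The hypotheses of Theorem 1 hold almost surely, with $\varepsilon_{\rm f}=0$ and with $\tau$ and $P_{\rm c}$ as prescribed in [1]. The matrices $Q_j^{\rm S}$ and the constants $M,\eta,a,c,h$ can be chosen independently of $\gamma$.*

*(b) With probability at least $(1-\gamma)^N$ over the samples, the closed loop from a fixed initial state satisfies $\|\xi_k\|\ge2$ for all $k$ and all disturbance sequences in $\mathbb D$.*

*Proof:* We use data that leave the sign of the input gain undetermined, and densities for which the samples favor the wrong sign. The Appendix gives the construction. ∎

Letting $k\to\infty$ and $\gamma\to0$ shows that no single pair $(\beta,\varrho)$ satisfies (6) with confidence $\delta_{\rm s}$ for all these distributions.

**Remark 3.** The proof in [1, App. G] arrives, with confidence $\delta_{\rm s}$, at an inequality

$$\mathrm E\,V(\xi^+)-V(\xi)\le-q\|\xi\|^2+b\operatorname{tr}\Sigma.$$

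In our example, its constants $q,b>0$ do not depend on $\gamma$. For small $\gamma$, part (b) would then force $\mathrm E\,V(\xi_k)\to-\infty$, although $V\ge0$. This intermediate inequality therefore fails in general.

Its derivation identifies the prediction at time $k+1$ with the tail of the previous prediction, up to terms in $d_k$. That identification omits the error $(\Theta_\star-\Theta)z_k$. The data record in the example is admissible but atypical for small $\gamma$, and the confidence in [1] refers only to the SAA samples. The theorem stated in [1] remains true, by Theorem 1.

## V. Conclusion

Under the hypotheses of [1], RASiE follows by averaging the shift inequality over the sampled models and treating their one-step errors as disturbances. The argument does not require the SAA cost to approximate the expected cost. The remaining model error is bounded through consistency with the data, and it cannot in general be omitted from the estimate.

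## Appendix: Proof of Proposition 1

*a) Plant and design.* Take $T_{\rm p}=T_{\rm f}=1$ and the first-order plant

$$y_k=\tfrac34y_{k-1}-u_k+d_k,\qquad \xi_k=\mathrm{col}(u_{k-1},y_{k-1}).$$

Let $\mathbb D=[-\frac12,\frac12]$ and $\mathbb U=[-1,1]$, with output constraint set $\mathbb Y=[-20,20]$. Choose $Q=R=1$, $K=0$, and $P=\mathrm{diag}(1,5)$. Let $f_\gamma$ be the mixture of the uniform densities on $\mathbb D$ and on $[-\gamma,\gamma]$, with weights $\gamma$ and $1-\gamma$. Its mean is zero and its variance is at most $\gamma$.

*b) Data.* Write a model as $\Theta=[\phi\;\;\psi]$ with $\phi=[\phi_1\;\;\phi_2]$. The record has three parts.

1. Start from $u_0^{\rm d}=y_0^{\rm d}=2000$ and apply zero inputs. Let the disturbances vanish until the output is at most $1/2$, and let the next disturbance bring the output to zero. This part restricts only $\phi$, to a polygon $\Pi$ with $[0\;\;\frac34]$ in its interior. The first two steps give $|\phi_1+\phi_2-\frac34|\le1/4000$ and $|\phi_2-\frac34|\le1/3000$. Thus $|\phi_1|$ and $|\phi_2-\frac34|$ are at most $10^{-3}$ on $\Pi$.
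2. From $\xi=0$, take one step with $u=1/4$ and $d=1/2$. The residual $y-\Theta z$ is $(1-\psi)/4$. This restricts only $\psi$, to $[-1,3]$.
3. Append sufficiently many steps with generic $|u|<0.01$ and $d\in(0.3,0.4)$, so that the excitation and rank conditions hold. Here $|y|\le2$. For $\Theta\in\Pi\times[-1,3]$, each residual differs from $d$ by less than $0.05$. It therefore lies in $(\frac14,\frac12)$, where $f_\gamma$ is constant.

Hence $\mathbb A=\Pi\times[-1,3]$, and the sampling density factors into a function of $\phi$ and $f_\gamma((1-\psi)/4)$. Each $\psi^{(i)}$ is distributed as $1-4d$ with $d\sim f_\gamma$. With probability at least $(1-\gamma)^N$, all $\psi^{(i)}$ lie in $[0.99,1.01]$.

*c) Hypotheses.* For $\xi\in\mathbb U\times\mathbb Y$, $u\in\mathbb U$, $\Theta\in\mathbb A$, and $d\in\mathbb D$, we have $|\Theta z+d|<19$. We may therefore take $\mathbb U\times\mathbb Y$ both as terminal set and as $\mathbb C_\xi^\infty$. With the direct constraint sampling of [1], the only remaining constraint in (5) is $u\in\mathbb U$. The candidate is zero, so $\varepsilon_{\rm f}=0$.

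The Cauchy–Schwarz inequality gives

$$6(\phi\xi)^2\le6(\phi_1^2+\phi_2^2/5)\|\xi\|_P^2\le0.7\|\xi\|_P^2,$$

which proves (3). The SAA cost is

$$\hat J(\xi,u)=2u^2+\frac6N\sum_i\big(\phi^{(i)}\xi+\psi^{(i)}u\big)^2.$$

For $N\ge2$, the $\phi^{(i)}$ span $\mathbb R^2$ almost surely. This form is then positive definite, so some $P_{\rm l}\succ0$ exists. Testing $u=0$ shows that $P_{\rm u}=P$ is admissible. The optimizer thus obeys $2u^2\le\|\xi\|_P^2$, so $P_{\rm c}=I+P/2$ is admissible.

Inequality (8) holds with $P_W=I/2$, $c_u=1/2$, and $c_y=c_d=1$. Thus $c_{\rm S}=1$ and

$$Q_j^{\rm S}=\tfrac12I-\tau T_j(P_{\rm c},-P_{\rm c}).$$

The radius prescribed in [1] is $\tau=\lambda_Q\sqrt{(2/N)\ln(2n_\zeta/(1-\delta_{\rm s}))}$, where $\lambda_Q$ bounds the eigenvalues of $J_\Theta$ on $\mathbb A$ and $n_\zeta$ is the dimension of the decision vector. A sufficiently large $N$, independent of $\gamma$, therefore gives (9). This proves (a).

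*d) Closed loop.* Suppose that all $\psi^{(i)}$ lie in $[0.99,1.01]$, and let $\xi_k\in\mathbb C_\xi^\infty$ have $y_{k-1}\ge2$. Then $\phi^{(i)}\xi_k\ge1.497$ for all $i$, and the unconstrained minimizer is

$$-\frac{\frac3N\sum_i\psi^{(i)}\phi^{(i)}\xi_k}{1+\frac3N\sum_i(\psi^{(i)})^2}\le-\frac{3\cdot0.99\cdot1.497}{1+3\cdot1.01^2}<-1.$$

Hence $u_k=-1$ and $y_k\ge\frac32+1-\frac12=2$. Induction from $\xi_0=\mathrm{col}(0,2)$ proves (b). ∎
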